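# Approximation Thresholds for Exact Cover Problems

Claude

*Autonomous unpublished manuscript*

A family of sets has frequency $f$ if no point lies in more than $f$ of its sets. We ask how light a cover can be found in polynomial time, compared with the lightest exact cover, when an exact cover is known to exist. For every fixed $f\ge3$ the threshold is $f/2$. A randomized algorithm attains ratio $f/2+\varepsilon$ for arbitrary weights. Ratio $f/2-\varepsilon$ is NP-hard, even for unit weights or for Johnson's least-overlap measure, and even when the family splits into $f$ exact covers. If exactness is required only modulo a fixed $m\ge2$, the threshold is $f-1$ for every $f\ge4$. The two lower bounds use, respectively, the 2-to-1 theorem with perfect completeness and the Unique Games theorem, both from 2026 preprints.

## 1. Introduction

Johnson [16] turned EXACT COVER into an optimization problem, SET COVERING II, by allowing the chosen sets to overlap and charging for their total size. He found that it behaved much like ordinary set covering, and asked what makes different problems behave alike. At unbounded frequency the likeness is real: Feige's logarithmic lower bound [11] holds for families that have an exact cover.

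This paper shows that at bounded frequency exactness changes the answer. In each of the following problems the input is a weighted family of frequency $f$, and the output may be any cover. Only the benchmark differs.

SET COVER: Compete with the lightest cover.

MODULAR COVER: Compete with the lightest multiset of sets in which every point is covered $1\pmod m$ times, given that one exists. Here $m\ge2$ is fixed.

EXACT COVER: Compete with the lightest subfamily in which every point is covered exactly once, given that one exists.

The best ratios attainable in randomized polynomial time, unless NP = RP, are as follows.

| Problem | Threshold | Source |
|---|---|---|
| SET COVER, $f\ge2$ | $f$ | known [15, 19, 26] |
| MODULAR COVER, $f\ge4$ | $f-1$ | Theorems 3 and 4 |
| EXACT COVER, $f\ge3$ | $f/2$ | Theorems 1 and 2 |

Thus a congruence saves exactly one unit, however large its modulus, while an equation over the integers saves half.

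Earlier work is mostly phrased for the dual hypergraph, whose vertices are the sets and whose edges are the points. An $f$-uniform hypergraph can be 2-colored efficiently if it is $f$-partite [21] (see also [3]), or merely has an exact transversal [5]. The lighter color class gives ratio $f/2$ for Johnson's measure, but gives no bounded ratio for general weights. Gaussian rounding for such constraints appears in [6], where the aim is to satisfy most constraints. Lovász's ratio $f/2$, shown optimal in [14] under the Unique Games conjecture, concerns a different problem, in which an $f$-partition is supplied.

Bansal and Khot [1] showed, from Unique Games, that almost $f$-partite hypergraphs are hard to tell from those in which every cover has almost all the vertices. By the algorithms just mentioned, this fails once "almost $f$-partite" is replaced by "$f$-partite." The difficulty in the exact case is that no noise may be added to the reduction. Two kinds of cover of density one half then survive, one coming from real solutions of the covering equations and the other from solutions modulo 2. The same mixture is studied for satisfiable constraint problems in [2], at the level of dictatorship tests.

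We handle all the modular solutions at once by a pigeonhole argument, and the real ones by a quantitative form of Ehrhard's inequality [4], proved by the method of Neeman and Paouris [24]. The constant $1/2$ also occurs for spherical and Gaussian sets containing no solution of $x+y+z=0$ [10, 12, 13]. The reduction borrows layering from [8], smoothness from [17], and 2-to-1 tests with uniform marginals from [9]. Related ingredients are combined in [20].

Section 2 gives definitions and the results we quote. Sections 3 and 4 prove the upper and lower bounds for EXACT COVER. Section 5 treats MODULAR COVER, and Section 6 lists what remains open.

## 2. Approximation Thresholds

An input is a finite indexed family $F$ of sets with union $T$ and positive rational weights $w(S)$. A randomized algorithm has *ratio* $\rho$ if it returns a cover whose expected weight is at most $\rho$ times the benchmark. A problem has *threshold* $\rho$ if, for every $\varepsilon>0$, ratio $\rho+\varepsilon$ is attainable in polynomial time and ratio $\rho-\varepsilon$ is not, unless NP = RP.

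A *game* has a finite set of nodes, a label set $\Lambda_v$ for each node $v$, and a probability distribution on *arcs* $(v,u,\pi)$, where $\pi:\Lambda_v\to\Lambda_u$. We call $v$ the tail and $u$ the head. The *value* is the maximum of $\Pr[\pi(\ell(v))=\ell'(u)]$ over labelings $\ell,\ell'$. The game is *satisfiable* if a single labeling $\ell=\ell'$ satisfies every arc. It is *bipartite* if no node is both a tail and a head.

We quote three results.

**(A)** [25, main theorem] For every $\delta>0$ it is NP-hard to distinguish satisfiable bipartite games from those of value at most $\delta$, where label sets have bounded size and every $\pi$ is exactly 2-to-1.

**(B)** [26] For all small $\eta,\delta>0$ it is NP-hard to distinguish bipartite games of value at least $1-\eta$ from those of value at most $\delta$, where all nodes have the same bounded label set and every $\pi$ is a bijection.

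**(C)** [24, Theorem 2.1] Let $X_1,\dots,X_k$ be centered, jointly Gaussian vectors with covariance blocks $A_{il}$, possibly degenerate. Let $J$ be a bounded $C^2$ function on a product of $k$ open intervals, and suppose the block matrix $(\partial_i\partial_lJ(a)\,A_{il})$ is positive semidefinite at every point $a$. Then, for measurable $h_i$ with values in those intervals,
$$\mathbb E\,J(h_1(X_1),\dots,h_k(X_k))\ge J(\mathbb Eh_1,\dots,\mathbb Eh_k).$$

We write $\Phi$ for the normal distribution function, $\gamma$ for standard Gaussian measure, and $\operatorname{cl}(a)$ for the point of $[0,1]$ nearest to $a$.

For a finite probability space $\Omega$, fix $\chi:\Omega\to\mathbb R^{|\Omega|-1}$ whose coordinates, together with the constant 1, form an orthonormal basis. Every $g:\Omega^\Lambda\to\mathbb R$ is a polynomial that is affine in each vector $\chi(x(a))$, $a\in\Lambda$, and its monomials are orthonormal. The *support* of a monomial is the set of labels it involves. Let $\mathrm{Inf}^D_a(g)$ be the sum of the squared coefficients of the monomials of degree at most $D$ whose support contains $a$. If $|g|\le1$, these influences sum to at most $D$.

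We use the invariance principle [22, 23] in the following form.

**LEMMA 1.** *For all $k,D\ge1$ and $\alpha,\zeta>0$ there is $\sigma>0$ with the following property. Let the $\xi_b$ be finitely many independent mean-zero random vectors, each taking each of its values with probability at least $\alpha$. Let $Q=(Q_1,\dots,Q_k)$ be polynomials of degree at most $D$, affine in each $\xi_b$, with $\|Q_i\|_2\le1$. Let $\Delta_bQ_i$ be the part of $Q_i$ that involves $\xi_b$.*

*Replace some of the $\xi_b$ by independent centered Gaussian vectors with the same covariance. If $\|\Delta_bQ_i\|_2^2\le2\sigma$ for all $i$ and all replaced $b$, then $\mathbb E\Psi(Q)$ changes by at most $\zeta$ for every $\Psi$ that is 1-Lipschitz in each argument.*

*Proof.* Approximate $\Psi$ within $\zeta/3$ by a function whose third derivatives are bounded in terms of $k,\zeta$. Replace the vectors one at a time. Taylor terms of order at most two agree in expectation, so replacing $\xi_b$ costs $O(\sum_i\|\Delta_bQ_i\|_3^3)$. Hypercontractivity [23, Section 3] gives $\|\Delta_bQ_i\|_3\le C_\alpha^D\|\Delta_bQ_i\|_2$ at every stage. Since $\sum_b\|\Delta_bQ_i\|_2^2\le D$, the total cost is $O(\sqrt\sigma)$, with a constant depending only on $k,D,\alpha,\zeta$. ∎

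## 3. EXACT COVER I

Fix $f\ge3$, and put $\theta=1/f$ and $c=\sqrt{\pi(1-\theta)/(2\theta)}$. Algorithm $G1$ is as follows.

1. By semidefinite programming, find vectors $v_0$ and $v_S$ minimizing $\sum_Sw(S)p_S$ subject to
$$|v_0|=1,\qquad p_S=|v_S|^2=\langle v_S,v_0\rangle,\qquad \sum_{S\ni e}v_S=v_0\quad(e\in T).$$
2. Draw a standard Gaussian vector $g$, and set
$$\mathrm{SCORE}(S)=\langle g,v_S-p_Sv_0\rangle+c(p_S-\theta).$$
3. Return the sets of nonnegative score.

**THEOREM 1.** *For every $f\ge3$ and $\varepsilon>0$, algorithm $G1$ can be implemented in polynomial time with ratio $f/2+\varepsilon$ for EXACT COVER with arbitrary weights.*

*Proof.* An exact cover gives a feasible solution, so $\sum w(S)p_S$ is at most the benchmark. At each point $e$ we have $\sum_{S\ni e}p_S=1$ and $\sum_{S\ni e}(v_S-p_Sv_0)=0$. The scores at $e$ therefore sum to at least $c(1-f\theta)=0$, and $e$ is covered.

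We show that a set with $p_S=p$ is returned with probability at most $p/(2\theta)$. Put $z=p/\theta$. The cases $z=0$ and $z\ge2$ are immediate. Otherwise the score has variance $p(1-p)$, so the probability is $\Phi(a)$, where
$$a=\sqrt{\frac\pi2}\,\frac{z-1}{\sqrt q},\qquad q=\frac{z(1-\theta z)}{1-\theta}.$$
We need $\Phi(a)\le z/2$, and will use only $\theta\le1/3$.

If $1\le z\le2$, then $q-1=(z-1)(1-\theta(z+1))/(1-\theta)\ge0$. Hence $\Phi(a)\le\frac12+a/\sqrt{2\pi}\le z/2$.

If $z=1-d$ with $0<d<1$, then $q\le(1-d)(1+d/2)\le1-d^2$. Put $y=d/\sqrt{1-d^2}$. Then
$$1-2\Phi(a)\ge\int_0^ye^{-\pi s^2/4}\,ds\ge\int_0^y(1+s^2)^{-3/2}\,ds=d.$$
For the middle inequality, both integrands have integral 1 over $(0,\infty)$. The logarithm of their ratio is concave in $s^2$, vanishes at 0, and is positive at first. So the difference of the integrals first increases and then decreases to 0.

This gives ratio $f/2$ in exact arithmetic. To implement the algorithm, scale the weights to integers, compute to accuracy $2^{-N}$ for a large polynomial $N$, and lower the cutoff in Step 3 by $2^{-N/4}$. The output fails to be a cover with exponentially small probability, in which case we return $F$. Every score has its mean or its variance bounded away from zero, so the selection probabilities change by exponentially small amounts. ∎

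## 4. EXACT COVER II

The matching lower bound holds under a much stronger promise than the existence of one exact cover. Its proof uses (A).

**THEOREM 2.** *Fix $f\ge3$ and $0<\varepsilon<1/6$. For families in which every point lies in exactly $f$ sets, it is NP-hard to distinguish the following cases.*

(i) *$F$ can be partitioned into $f$ exact covers.*

(ii) *Every cover $F'\subseteq F$ has $\sum_{S\in F'}|S|\ge(\frac12-\varepsilon)f|T|$.*

*Proof.* We need three lemmas. The first says that Gaussian sets which are large in Ehrhard's sense contain a solution of a linear equation with a probability bounded below independently of the dimension.

**LEMMA 2.** *Let $\Sigma$ be a $k\times k$ correlation matrix whose kernel is spanned by a vector $\lambda$ with positive entries, and let $0<\kappa<1/2$. There is $\delta_1>0$ such that the following holds for every $n$. Let $(X_1,\dots,X_k)$ be centered Gaussian with covariance $\Sigma\otimes I_n$. Suppose that measurable $C_i\subseteq\mathbb R^n$ and numbers $\alpha_i\in(0,1)$ satisfy*
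$$\gamma(C_i)\ge\alpha_i+\kappa,\qquad\sum_i\lambda_i\Phi^{-1}(\alpha_i)\ge\kappa.$$
*Then $\Pr[X_i\in C_i\text{ for all }i]\ge\delta_1$.*

*Proof of Lemma.* Put $H=\Phi^{-1}(1-\kappa)$ and $H'=H\sum\lambda_i/\min\lambda_i$. On the box $(\Phi(-H'-1),\Phi(H+1))^k$ define
$$t_i=\Phi^{-1}(a_i),\qquad s=\sum_i\lambda_it_i,\qquad J(a)=(s_+)^K,$$
where $K\ge3$. We claim that (C) applies when $K$ is large.

The Hessian vanishes where $s\le0$. Where $s>0$, the identity $t_i''=t_i(t_i')^2$ gives
$$\partial_i\partial_lJ=Ks^{K-2}t_i't_l'\big((K-1)\lambda_i\lambda_l+s\lambda_it_i\mathbf 1_{i=l}\big).$$
So we need, for all $y\in\mathbb R^k$,
$$(K-1)\sum_{i,l}\Sigma_{il}\lambda_i\lambda_ly_iy_l+s\sum_i\lambda_it_iy_i^2\ge0.\tag{4.1}$$
Write $y=y_0\mathbf 1+z$ with $z\perp\mathbf 1$. The double sum vanishes exactly on constant vectors, so it is at least $c_1|z|^2$ for some $c_1>0$. The second term of (4.1) equals
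$$\Big(sy_0+\sum\lambda_it_iz_i\Big)^2-\Big(\sum\lambda_it_iz_i\Big)^2+s\sum\lambda_it_iz_i^2.$$
This is at least $-c_2|z|^2$, because the $t_i$ are bounded on the box. Thus (4.1) holds for some $K=K(\Sigma,\lambda,\kappa)$.

Let $h_i$ equal $\Phi(H)$ on $C_i$ and $\Phi(-H')$ elsewhere. Then $\mathbb Eh_i\ge\alpha_i$, so (C) gives $\mathbb EJ(h_1(X_1),\dots,h_k(X_k))\ge\kappa^K$. The integrand is zero unless every $X_i\in C_i$, and then it equals $(H\sum\lambda_i)^K$. The lemma follows. ∎

The second lemma lets the same nodes serve as tails and as heads.

**LEMMA 3.** *For every fixed $M$, statement (A) holds for games, no longer bipartite, with two further properties.*

(G1) *The laws of the tail and the head are within $1/M$ in total variation.*

(G2) *For every tail $v$ and distinct $a,a^*\in\Lambda_v$, we have $\Pr[\pi(a)=\pi(a^*)\mid v]\le1/M$.*

*Proof of Lemma.* Start with a game from (A). The new nodes are words of $2M$ old nodes, labeled coordinatewise. Choose independent old arcs $e_1,\dots,e_{2M}$, a uniform $d\in\{M+1,\dots,2M\}$, a uniform $d$-set $P$ of positions, and a uniform $t\in P$. The new tail has the tail of $e_i$ at each position $i\in P$ and the head of $e_i$ elsewhere. The new head is defined in the same way from $P\setminus\{t\}$. The new map applies that of $e_t$ in position $t$ and fixes the other positions, so it is exactly 2-to-1.

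The head has the law of a tail with $d$ shifted down by one, which gives (G1). Given the tail, $t$ is uniform in $P$, and two distinct labels can be merged for at most one $t$. This gives (G2). Satisfiability is inherited coordinatewise. Conditioning on everything except $e_t$ shows that the value does not increase. ∎

*The reduction.* Let $\Omega=\{1,\dots,f\}$, with uniform measure, and let $r=\lfloor f/2\rfloor$. We describe the case of odd $f$. For even $f$, omit the string $x_0$ and everything derived from it, including the conditions on $\beta_0$ below.

A *vertex* is a pair $(v,x)$, where $v$ is a node and $x\in\Omega^{\Lambda_v}$. Choose a random head $u$, and then $r$ independent arcs $(v_j,u,\pi_j)$ conditioned on having head $u$. Let $\pi_0$ be the identity on $\Lambda_u$. Independently for each $b\in\Lambda_u$, do the following.

1. Choose a uniformly random ordering $c_0,c_1,c_1',\dots,c_r,c_r'$ of $\Omega$, and set $x_0(b)=c_0$.
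2. For each $j\ge1$, write $\pi_j^{-1}(b)=\{a,a^*\}$, and set $(x_j(a),x_j'(a))=(c_j,c_j')$.
3. Independently for each $j\ge1$, set $(x_j(a^*),x_j'(a^*))$ to $(c_j,c_j')$ with probability $1/f$, and to $(c_j',c_j)$ otherwise.

The resulting *tuple* consists of the $f$ vertices $(u,x_0)$, $(v_j,x_j)$ and $(v_j,x_j')$. The probability $1/f$ makes $(x_j(a),x_j(a^*))$ uniform on $\Omega^2$, and likewise for $x_j'$. Each string, taken by itself, is therefore uniform.

The third lemma is the main step.

**LEMMA 4.** *For every $0<\eta<1/2$ there are $D$ and $\tau>0$, depending only on $f$ and $\eta$, with the following property. Fix $u$ and the $r$ arcs. Let $g_0$ and $g_1,\dots,g_r$ be $\{0,1\}$-valued functions of the strings at $u$ and at $v_1,\dots,v_r$, with means $\beta_0,\dots,\beta_r$. Put $L_j=\{a:\mathrm{Inf}_a^D(g_j)\ge\tau\}$. Suppose that*

(a) *$\beta_j\ge\frac12+\eta$ and $\beta_j+\beta_0\ge1+\eta$ for $j\ge1$;*

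(b) *for $j\ge1$, the monomials of $g_j$ of degree at most $D$ on whose support $\pi_j$ is not injective have squared coefficients summing to at most $\tau$;*

(c) *the sets $\pi_j(L_j)$, $0\le j\le r$, are pairwise disjoint.*

*Then, with positive probability, $g_0(x_0)=1$ and $g_j(x_j)=g_j(x_j')=1$ for all $j\ge1$.*

*Proof of Lemma.* Suppose the probability is zero. Define
$$\Theta(a_0,a_1,a_1',\dots,a_r,a_r')=\operatorname{cl}(a_0)\prod_{j=1}^r\big(\operatorname{cl}(a_j)+\operatorname{cl}(a_j')-1\big)_+,$$
which is 1-Lipschitz in each argument. Put $\kappa=\eta/7$. We shall choose $\zeta\le\kappa/10$ in terms of $f$ and $\eta$ alone. The constants $D,\sigma,\tau$ are then chosen in that order.

*Step 1: removing the high degrees.* There is $\rho=\rho(f)<1$ such that every mean-zero function $h$ of $(x_j(a),x_j(a^*))$ satisfies
$$\big\|\mathbb E[h\mid\{c_j,c_j'\}]\big\|_2^2\le\rho\|h\|_2^2.\tag{4.2}$$
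Indeed, if conditioning on the unordered pair preserved the norm, then $h(c,c)=h(c,c')=h(c',c')$ for all $c\ne c'$, and so $h=0$. Compactness gives $\rho<1$.

Set $D_0=1$ and $s_i=\zeta^2/D_i$, and choose $D_{i+1}>D_i$ with $(1-s_i(1-\rho))^{D_{i+1}/2}\le\zeta^2$. Let $N=\lceil(r+1)/\zeta^2\rceil$ and $D=D_N$. For some $i<N$, the part of every $g_j$ with degrees in $(D_i,D_{i+1}]$ has norm at most $\zeta$. Fix this $i$, and let $P_j$ be the part of $g_j$ of degree at most $D_i$.

Mark each $b\in\Lambda_u$ independently with probability $s_i$. Let $\mathcal F$ reveal the marks and all choices made at unmarked $b$. Let $\mathcal G$ reveal in addition, at each marked $b$, the color $c_0$ and each unordered pair $\{c_j,c_j'\}$. We claim that, for $j\ge1$ and $\mathcal H\in\{\mathcal F,\mathcal G\}$,
$$\big\|\mathbb E[g_j(x_j)\mid\mathcal H]-P_j(x_j)\big\|_2\le3\zeta.\tag{4.3}$$

To see this, group the monomials according to the image $U$ of their support under $\pi_j$. A monomial of degree $d$ has $d/2\le|U|\le d$. There are three contributions.

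- A group in $P_j$ meets a marked label with probability at most $s_iD_i=\zeta^2$. So $P_j$ is within $\zeta$ of its expectation given $\mathcal F$, and hence also of its expectation given $\mathcal G$.
- The middle degrees contribute at most $\zeta$.
- For degrees above $D_{i+1}$, fix the marks. Conditioning keeps the groups orthogonal. By (4.2), it multiplies the squared norm of a group by at most $\rho$ for each marked element of $U$. Averaging over the marks gives a factor $(1-s_i(1-\rho))^{|U|}\le\zeta^2$.

This proves (4.3). The same bound holds for $x_j'$, and for $j=0$ with $\mathcal H=\mathcal F$.

Given $\mathcal G$, the string $x_0$ is determined and the $r$ pairs $(x_j,x_j')$ are independent. Two events of probabilities $p,p'$ occur together with probability at least $(p+p'-1)_+$. Our supposition therefore gives
$$\mathbb E\Big[g_0(x_0)\prod_{j\ge1}\big(\mathbb E[g_j(x_j)\mid\mathcal G]+\mathbb E[g_j(x_j')\mid\mathcal G]-1\big)_+\Big]=0.$$
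Replace $\mathcal G$ by $\mathcal F$, at a cost of at most $6f\zeta$. The product is now $\mathcal F$-measurable, so $g_0(x_0)$ may be replaced by its expectation given $\mathcal F$. Another use of (4.3) gives
$$\mathbb E\,\Theta\big(P_0(x_0),P_1(x_1),P_1(x_1'),\dots\big)\le9f\zeta,\qquad\mathbb E\operatorname{cl}(P_j)\ge\beta_j-3\zeta.\tag{4.4}$$

*Step 2: passing to Gaussians.* Let $\xi_b$ list the vectors $\chi(x(a))$, over all $f$ strings $x$ and all labels $a$ projecting to $b$. Its law depends only on $f$. Take $\sigma$ from Lemma 1, and choose $\tau\le\sigma$ with $\tau(1+2rD/\sigma)\le\zeta^2$. Put
$$I_j=\pi_j\{a:\mathrm{Inf}_a^D(g_j)\ge\sigma\}.$$
These sets have size at most $D/\sigma$, and they are disjoint by (c).

Obtain $Q_j$ from $P_j$ by deleting the monomials described in (b), and those whose support meets $\pi_j^{-1}(I_l)$ for some $l\ne j$. By (c), the labels in $\pi_j^{-1}(I_l)$ lie outside $L_j$. Hence $\|P_j-Q_j\|_2\le\zeta$. Write $Q_j$ and $Q_j'$ for the values of this polynomial on $x_j$ and $x_j'$. They are affine in every $\xi_b$.

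Replace $\xi_b$ by a Gaussian vector for every $b\notin\bigcup I_j$. By Lemma 1 and (4.4), we now have$$\mathbb E\,\Theta(Q_0,Q_1,Q_1',\dots)\le11f\zeta,\qquad\mathbb E\operatorname{cl}(Q_j),\ \mathbb E\operatorname{cl}(Q_j')\ge\beta_j-5\zeta.\tag{4.5}$$

*Step 3: the covariance.* We compute it from the discrete variables at one $b$. Put $X_0=\chi(c_0)$ and
$$X_j=\frac{\chi(x_j(a))+\chi(x_j(a^*))}{\sqrt2},\qquad Y_j=\frac{\chi(x_j(a))-\chi(x_j(a^*))}{\sqrt2}.$$
Define $X_j',Y_j'$ likewise from $x_j'$. Then $Y_j'=-Y_j$. Exchanging $a$ and $a^*$ in the $j$th pair preserves the joint law, negates $Y_j$, and fixes the other $Y_l$ and all the $X$'s. Thus $Y_1,\dots,Y_r$ are uncorrelated with one another and with the $X$'s.

Each of the $f$ vectors $X_0,X_j,X_j'$ has identity covariance. Their cross-covariances are multiples of the identity, since $\mathbb E\chi(c)\chi(c')^{\mathsf T}=-I/(f-1)$ for a uniform pair of distinct colors. So their joint covariance is $\Sigma\otimes I$, where $\Sigma$ depends only on $f$. They satisfy
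$$\sqrt2X_0+\sum_{j\ge1}(X_j+X_j')=0.$$
Up to scaling, this is their only linear relation with scalar coefficients. For with positive probability $X_j=\sqrt2\chi(c_j)$ and $X_j'=\sqrt2\chi(c_j')$ for all $j$, and the only relation among $\chi(1),\dots,\chi(f)$ is that their sum is zero. Hence $\ker\Sigma$ is spanned by $\lambda=(\sqrt2,1,\dots,1)$.

From now on the same letters denote the Gaussian versions, concatenated over all replaced $b$. For $j\ge1$, let $R_j$ consist of $Y_j$, the discrete choices at $I_j$, and a new uniform number $t_j\in[0,1]$. Let $R_0$ consist of the choices at $I_0$. The $R_j$ are independent of one another and of the $X$'s. Moreover, $Q_j$ is a function of $(R_j,X_j)$, and $Q_j'$ is a function of $(R_j,X_j')$.

*Step 4: the contradiction.* Given the $R_j$, define
$$C_0=\{X_0:\operatorname{cl}(Q_0)>\kappa\},$$
$$C_j=\{X_j:\operatorname{cl}(Q_j)>t_j+\kappa\},\qquad C_j'=\{X_j':\operatorname{cl}(Q_j')>1-t_j\}.$$
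When all $f$ vectors lie in their sets, $\Theta\ge\kappa^{r+1}$. By (4.5),
$$\mathbb E\gamma(C_0)\ge\beta_0-2\kappa,\qquad\mathbb E[\gamma(C_j)+\gamma(C_j')]\ge2\beta_j-2\kappa.$$
These random variables lie in $[0,2]$. So each of the independent events
$$\gamma(C_0)\ge\beta_0-3\kappa,\qquad\gamma(C_j)+\gamma(C_j')\ge2\beta_j-3\kappa$$
has probability at least $\kappa/2$.

Suppose they all occur. Let $\alpha_0,\alpha_j,\alpha_j'$ be the measures of the sets minus $\kappa$, and put $b_j=\beta_j-5\kappa/2$. Condition (a) gives
$$\alpha_j+\alpha_j'\ge2b_j,\qquad\tfrac12+4\kappa\le b_j<1,\qquad\alpha_0\ge1-b_1.$$
In particular, all the $\alpha$'s lie in $(0,1)$. The derivative of $\Phi^{-1}$ increases with distance from $1/2$, so $\Phi^{-1}(\alpha_j)+\Phi^{-1}(\alpha_j')\ge2\Phi^{-1}(b_j)>0$. Therefore
$$\sqrt2\,\Phi^{-1}(\alpha_0)+\sum_{j\ge1}\big(\Phi^{-1}(\alpha_j)+\Phi^{-1}(\alpha_j')\big)\ge(2-\sqrt2)\Phi^{-1}(b_1)\ge\kappa.$$

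Lemma 2 now gives $\mathbb E\Theta\ge(\kappa^2/2)^{r+1}\delta_1$. This bound depends only on $f$ and $\eta$. Choosing $11f\zeta$ below it contradicts (4.5), and proves the lemma. ∎

*Conclusion of the proof.* Put $\varepsilon'=\varepsilon/3$ and $\eta=\varepsilon'/4$, and take $D,\tau$ from Lemma 4. Apply Lemma 3 with
$$M\ge\frac{4D^2}{\varepsilon'\tau},\qquad\delta<\frac{\eta^r\tau^2}{2(r+1)^2D^2}.$$

Let $N_0$ be the number of tuples of positive probability. It is polynomial in the size of the game. For each such tuple, of probability $p$, create $\lceil N_0p/\varepsilon'\rceil$ points. For each vertex create the set of points whose tuples contain it. The tuple of a uniformly random point is within $\varepsilon'$ of a random tuple in total variation.

If a labeling $\ell$ satisfies the game, give $(v,x)$ the color $x(\ell(v))$. Every tuple then receives all $f$ colors, which proves (i). In particular, a tuple with a repeated vertex certifies that the game is unsatisfiable. If there is one, we output instead the family dual to a large complete $f$-uniform hypergraph, which satisfies (ii). So every point lies in exactly $f$ sets.

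Suppose the game has value at most $\delta$. Fix a cover. Let $g_v$ indicate the vertices at node $v$ that are outside the cover, let $\beta_v$ be its mean, and define $L_v$ as in Lemma 4. We claim that $\mathbb E\beta_v<\frac12+\varepsilon'$ for a random tail $v$.

Assume otherwise. For a random arc put
$$Z=(\beta_v-\tfrac12)_+-(\tfrac12-\beta_u)_+.$$
By (G1), $\mathbb EZ\ge\varepsilon'/2$. Since $Z\le1/2$, it follows that $\Pr[Z\ge\eta]\ge2\eta$. An arc with $Z\ge\eta$ satisfies (a). By (G2) and Markov's inequality, (b) fails with probability at most $D^2/(M\tau)\le\eta$.

Thus a random arc satisfies (a) and (b) with probability at least $\eta$. By convexity, all $r$ arcs do so with probability at least $\eta^r$. The cover meets every tuple, so on this event Lemma 4 forces (c) to fail.

Now label each tail $v$ by a uniform element of $L_v$. Label each head $u$, with probability $1/2$, by a uniform element of $L_u$. Otherwise choose a random arc $(v',u,\pi')$ into $u$, and use the image under $\pi'$ of a uniform element of $L_{v'}$. Use an arbitrary label when a list is empty.

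Some fixed pair of indices violates (c) with probability at least $\eta^r/(r+1)^2$, and each list has at most $D/\tau$ elements. The expected fraction of satisfied arcs is therefore at least $\eta^r\tau^2/(2(r+1)^2D^2)>\delta$. This contradiction proves the claim.

Each string in a tuple is uniform. So, on average over the points, the fraction of the $f$ sets at a point that lie outside the cover is at most $\frac12+\varepsilon'+1/M+\varepsilon'\le\frac12+\varepsilon$. This is (ii), and the theorem follows. ∎

**COROLLARY.** *Fix $f\ge3$.*

1. *EXACT COVER has threshold $f/2$ for arbitrary weights, for $w(S)=|S|$, and for $w(S)=1$.*
2. *For $1\le t\le f/3$, the threshold against the lightest subfamily covering every point exactly $t$ times is $f/(2t)$.*
3. *Given that $F$ splits into $f$ exact covers, it is NP-hard to split it into three covers.*

*Proof.* An exact cover has total size $|T|$, which gives the first two claims of part 1. For unit weights, replace each $S$ by $|S|$ copies, and each point by one point for every choice of copies of its $f$ sets. Exact covers lift. In any new cover, the sets all of whose copies are used form an old cover.

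For part 2, run $G1$ with $\theta=t/f$ and with the constraints $\sum_{S\ni e}v_S=tv_0$. For the lower bound, unite $t$ of the exact covers in (i).

For part 3, one of three disjoint covers has total size at most $f|T|/3$, which (ii) excludes. ∎

By contrast with part 3, a split into two covers can be found efficiently [21].

## 5. MODULAR COVER

Fix $m\ge2$ and a prime $p$ dividing $m$. Let $V$ be the affine space of solutions over $\mathbb F_p$ of the equations $\sum_{S\ni e}x_S=1$, $e\in T$. Call $S$ *free* if $x_S$ is not constant on $V$. Algorithm $G2$ is as follows.

1. Take every set whose value is a nonzero constant on $V$, and remove the points it covers. Discard every set whose value is constantly zero.
2. Find a lightest fractional cover $y$ of the remaining points by free sets.
3. Draw independent uniform $x^1,\dots,x^d\in V$. Let $a_{S,i}\in\{0,\dots,p-1\}$ represent $-x_S^i$, and put $z_S=p^{-d}+\sum_{i=1}^da_{S,i}p^{-i}$.
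4. Take every free set with $z_S\ge1-(f-1)y_S$.

**THEOREM 3.** *For $f\ge2$, $m\ge2$ and $\varepsilon>0$, algorithm $G2$, with $d$ polynomially large, has ratio $f-1+\varepsilon$ for MODULAR COVER.*

*Proof.* At a remaining point, the digits $a_{S,i}$ of its free sets sum to $-1$ modulo $p$, and hence to at least $p-1$. Their numbers $z_S$ therefore sum to at least 1. If none of them were taken, this sum would be less than $f-(f-1)=1$. So the output is a cover.

The benchmark multiset reduces modulo $p$ to a point of $V$. It thus uses every set taken in Step 1, and its free sets cover the remaining points. For a free set, $z_S$ is uniform on the multiples of $p^{-d}$ in $(0,1]$. So the set is taken with probability at most $(f-1)y_S+p^{-d}$. The bound follows. ∎

The lower bound uses (B).

**THEOREM 4.** *For all fixed $f\ge4$, $m\ge2$ and $\varepsilon>0$, attaining ratio $f-1-\varepsilon$ for MODULAR COVER is NP-hard.*

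*Proof.* Put $k=f-1\ge3$, and fix a small rational $\kappa>0$. Define a distribution $\mu$ on $\mathbb Z_m^k$ as follows. With probability $1-\kappa$ choose a uniform standard basis vector. Otherwise choose a uniform vector with coordinate sum 1. Let $\nu$ be the common law of the coordinates. Identifying $\mathbb Z_m$ with $\{0,\dots,m-1\}$, the mean of $\nu$ is at most $1/k+m\kappa$.

In the second branch the coordinates are pairwise independent, because $k\ge3$. Hence the covariance matrix $A$ of $(\chi(z_1),\dots,\chi(z_k))$ under $\mu$ is positive definite. Choose $K\ge1$ with $KA\succeq I$. For $J=\prod a_i^K$ on $(0,2)^k$, the matrix in (C) is congruent to $K^2A-KI\succeq0$. So for Gaussian vectors with covariance $A\otimes I_n$, and functions $h_i$ with values in $[0,1]$,
$$\mathbb E\prod_ih_i(X_i)\ge\mathbb E\prod_ih_i(X_i)^K\ge\prod_i(\mathbb Eh_i)^K.\tag{5.1}$$
(Zero values are handled by a limit. This is the reverse Hölder inequality of [7].)

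Set $\delta_2=\frac12(\kappa/4)^{kK}$ and $W=\lceil4/(\kappa\delta_2)\rceil$. Only then choose $\eta=\kappa/((2k+1)W)$. Take a game from (B) with label set $\Lambda$, completeness $1-\eta$, and soundness $\delta$ to be fixed below.

Choose a random head $u$ and $k$ independent arcs $(v_i,u,\pi_i)$ into it. Choose strings $z_1,\dots,z_k\in\mathbb Z_m^\Lambda$ whose columns are independent with law $\mu$. Obtain $x_i$ from $z_i\circ\pi_i$ by resampling each entry from $\nu$, independently with probability $\eta$. Multiplying $\Lambda$ by a dummy set does not change the value of the game. We may therefore assume that the $k$ pairs $(v_i,x_i)$ are distinct with probability at least $1-\eta$.

Create one point for each outcome of this experiment. For each pair $(v,x)$, create a set of weight $\Pr[v]\,\nu^\Lambda(x)$ containing the points in which the pair occurs. Give each point also a private singleton, whose weight is $W$ times the probability of the outcome. The frequency is at most $f$.

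Suppose a labeling $\ell$ has value at least $1-\eta$. Use the set $(v,x)$ exactly $x(\ell(v))$ times. The congruence fails on outcomes of total probability at most $(2k+1)\eta$. Each failure is repaired with fewer than $m$ copies of a private set. The benchmark is thus at most $1/k+2m\kappa$.

Suppose instead that the value is at most $\delta$, and that some cover has weight less than $1-\kappa$. Let $g_v(x)$ indicate that $(v,x)$ is unused. Let $g_u(z)$ be the average of $g_v(z\circ\pi)$ over arcs into $u$, and let $h_u$ be $g_u$ averaged over the resampling. All $k$ pairs are unused with probability
$$\mathbb E_u\,\mathbb E\prod_ih_u(z_i).\tag{5.2}$$
With probability at least $\kappa/2$, the head $u$ has $\mathbb Eh_u\ge\kappa/2$.

Let $\zeta=\min(\kappa/8,\delta_2/(k+1))$. Choose $D$ with $(1-\eta)^D\le\zeta$, and take $\sigma$ from Lemma 1. We decode as in [18]. If $\mathrm{Inf}_b^D(g_u)\ge\sigma$, convexity gives $\mathrm{Inf}^D_{\pi^{-1}(b)}(g_v)\ge\sigma/2$ for at least a $\sigma/2$ fraction of the arcs into $u$. Each $v$ has at most $2D/\sigma$ such labels. So if $\delta<\kappa\sigma^2/(16D)$, the heads having such a label $b$ have probability less than $\kappa/4$.

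With probability at least $\kappa/4$, then, $u$ has $\mathbb Eh_u\ge\kappa/2$ and no such label. The part of $h_u$ above degree $D$ has norm at most $\zeta$. Apply Lemma 1 to the remaining part, with $\Psi=\prod\operatorname{cl}(a_i)$ and with $\Psi=\operatorname{cl}(a_i)$, and then use (5.1). This gives
$$\mathbb E\prod_ih_u(z_i)\ge(\kappa/2-2\zeta)^{kK}-(k+1)\zeta\ge\delta_2.$$

So (5.2) is at least $\kappa\delta_2/4$, and the cover must contain private sets of total weight at least 1. This is a contradiction. The gap $(1-\kappa)/(1/k+2m\kappa)$ tends to $f-1$ as $\kappa\to0$. ∎

## 6. Conclusion

At bounded frequency, the three covering problems are separated by the kind of equation their benchmarks satisfy. Inequalities give threshold $f$, congruences give $f-1$ when $f\ge4$, and equations over the integers give $f/2$ when $f\ge3$.

One case is left open. For $f=3$ and $m\ge2$, Theorems 2 and 3 place the best ratio between $3/2$ and $2$, and we have not determined it. Can the ratios of $G1$ and $G2$ be attained deterministically? And what is the best ratio when points may be left uncovered and the aim is to cover as many as possible exactly once? Lemma 4 produces one uncovered point, whereas that question would require a sharp count.
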